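# Lack of inhibition changes the scaling laws of efficient memory in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normative models of short-term memory usually let weights and activities take either sign. In such a model, Qian and Pehlevan showed that $N$ linear neurons can recall a stimulus after a delay $\tau$ at a squared activity cost of order $\tau/N$. Here we determine, up to constant factors, what remains possible in stable linear networks whose inputs, readouts and connections between neurons are all excitatory. With budgets $B$ on squared weight norm and $Q$ on noise sensitivity, the least activity cost is of order
$$\frac{\tau}{\sqrt N}+\Big(\frac{\tau^4}{B}\Big)^{1/6}+\frac{\tau^2}{Q},$$
provided that $Q\ge\tau\ge1$ and that $N$ and $B/\tau$ exceed a constant. The lower bound allows arbitrary feedback, and a feedforward chain attains it. We also show that the quadratic cost is exactly critical. When rates are charged by their $p$th power and only network size is limited, the optimal cost is of order $\tau N^{-1/2}$ for $1\le p\le2$ and $\tau N^{-p/(p+2)}$ for $p>2$. In the latter regime, a bank of ring oscillators beats every excitatory feedforward network by a power of $N$. Finally, for $\tau\ge1$ and without weight or noise budgets, one inhibitory synapse restores the order $\tau/N$ while keeping every rate nonnegative.

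## 1 Introduction

A circuit that holds information across a delay pays for the activity that carries it. This cost offers one explanation for why memory might be stored in transient sequences of activity (Ganguli et al., 2008; Goldman, 2009). Qian and Pehlevan (2026) made the explanation quantitative in a linear stimulus recall task. They proved that $N$ neurons must spend squared activity at least $\tau/N$ to bridge a delay $\tau$, and they matched this order with an amplifying chain and with an oscillatory network. They also proved a tradeoff between activity and noise sensitivity, and gave a heuristic estimate of how the optimal rank depends on the weight penalty.

Both of their constructions use cancellation between positive and negative signals. This is easy to miss for the chain, whose links are excitatory but whose optimal input vector has mixed signs. In a circuit with nonnegative rates, cancellation requires inhibition. How much of the efficiency of transient memory is due to inhibition, and can excitatory feedback substitute for it?

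We answer these questions for stable linear networks. Our main result is a lower bound that holds for excitatory networks of every size and architecture: for large $M$, a squared activity cost of $\tau/M$ requires at least of order $M^2$ neurons whose leak rates are at least of order $M^2/\tau$. For sufficiently large budgets, this determines the tradeoff among activity, size, weights and noise up to constants. Varying the exponent $p$ of the activity cost reveals a transition. Excitatory feedback gains at most a constant factor over a chain when $1\le p\le2$, but gains a power of the network size when $p>2$.

## 2 The solution space of excitatory recall

We use the task of Qian and Pehlevan. The network
$$\dot x=-x+Wx+bu(t),\qquad y=c^\top x,$$
receives a unit pulse at time zero. Throughout, all eigenvalues of $A=W-I$ have negative real part. We write
$$x(t)=e^{At}b,\qquad q(t)=e^{A^\top t}c,\qquad g(t)=c^\top x(t)$$
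for the activity, the adjoint and the response, and extend them by zero to $t<0$.

Fix $1\le p<\infty$, with conjugate exponent $p'$. A network is a *solution* if $g(\tau)=1$ and $\|c\|_{p'}=1$. Its activity, weight and noise costs are
$$E_p=\sum_i\int_0^\infty|x_i|^p\,dt,\qquad E_W=\|W\|_F^2+\|b\|_2^2,\qquad E_q=\int_0^\infty\|q\|_2^2\,dt .$$
Hölder's inequality gives $E_p\ge\int|g|^p$. The case $p=2$ is the original problem, for which Qian and Pehlevan proved that every solution with $N$ neurons satisfies
$$E_2\ge\tau/N,\qquad E_2E_q\ge\tau^2. \tag{1}$$

We call a network *excitatory* if $b\ge0$, $c\ge0$, and $W_{ij}\ge0$ for $i\ne j$. The diagonal is free, so each neuron may have its own *leak rate* $a_i=1-W_{ii}$. A network is *feedforward* if the connections between distinct neurons form no directed cycle. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$.

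### 2.1 Low activity requires many fast neurons

Define
$$d_p=\begin{cases}2,&1\le p\le2,\\ 1+2/p,&p>2.\end{cases}$$

**Theorem 1.** *For each $p\ge1$ there are constants $M_p,\kappa_p>0$ with the following property. If an excitatory network satisfies $g(\tau)=1$ and $\int g^p\le\tau/M$ with $M\ge M_p$, then at least $\kappa_pM^{d_p}$ of its neurons have leak rate at least $\kappa_pM^2/\tau$.*

The proof (App. A) divides the conserved overlap $q(\tau-t)^\top x(t)=1$ among the neurons. Each neuron is assigned a time scale on which its response to itself fades, with all feedback loops taken into account. A martingale argument shows that, in aggregate, neurons can hardly sharpen the response below their own time scales. Neurons with very short time scales escape this argument. However, each of them carries only a small fraction of the signal at any moment, and a maximal inequality shows that many of them are needed.

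If the diagonal of $W$ is also nonnegative, then $a_i\le1$ for all $i$. Theorem 1 then gives $E_p\gtrsim\min(\tau,\sqrt\tau)$, however large the network is.

### 2.2 Size, weights and noise set separate floors on activity

Matching constructions turn Theorem 1 into a description of the Pareto frontier (App. B.1–B.3).

**Theorem 2.** *For each $p\ge1$ there is a constant $K_p\ge1$ such that the following holds for $\tau\ge1$, $N\ge K_p$ and $B\ge K_p\tau$. Over excitatory solutions with at most $N$ neurons and $E_W\le B$,*
$$\inf E_p\asymp\tau\Big(N^{-1/d_p}+(\tau^2B)^{-1/(d_p+4)}\Big). \tag{2}$$
*If $p=2$ and we also require $E_q\le Q$, where $Q\ge\tau$, then*
$$\inf E_2\asymp\frac{\tau}{\sqrt N}+\Big(\frac{\tau^4}{B}\Big)^{1/6}+\frac{\tau^2}{Q}. \tag{3}$$
*Any of the budgets may be infinite. For $p\le2$, feedforward chains suffice for the upper bounds.*

We can now estimate the optimum of the penalized objective of Qian and Pehlevan within the excitatory class.

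**Corollary 3.** *There is a constant $\lambda_0>0$ such that, for $\tau\ge1$, $0<\lambda\le\lambda_0\tau^{-1/2}$ and $0\le\gamma\le1$, excitatory solutions of unrestricted size satisfy*
$$\inf\,(E_2+\lambda E_W+\gamma E_q)\asymp\tau^{4/7}\lambda^{1/7}+\tau\sqrt\gamma .$$
*When $\gamma=0$, every such solution within a factor of two of the infimum has $\operatorname{rank}W\gtrsim\tau^{6/7}\lambda^{-2/7}$.*

For comparison, their heuristic for signed chains suggests a cost of order $\tau^{1/4}\lambda^{1/4}$ and a rank of order $\tau^{3/4}\lambda^{-1/4}$.

### 2.3 Feedback improves the scaling only for costs steeper than quadratic

The feedforward problem can be solved exactly (App. B.4).

**Proposition 4.** *Let $p\ge1$, $\tau>0$, $N\ge1$ and $k=p(N-1)+1$. Over excitatory feedforward solutions with $N$ neurons,*
$$\inf E_p=\tau\,\frac{e^k\,\Gamma(k)}{k^k}.$$
*This is asymptotic to $\tau\sqrt{2\pi/(pN)}$ as $N\to\infty$.*

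Feedforward networks therefore have exponent $1/2$ for every $p$. By (2), feedback cannot improve this exponent when $p\le2$, but raises it to $p/(p+2)$ when $p>2$. A quartic cost, for example, falls from order $\tau N^{-1/2}$ to order $\tau N^{-2/3}$.

The improvement comes from a bank of rings, each carrying a packet of activity at its own speed. A packet travels around its ring many times, which sharpens its timing but also produces unwanted pulses. All packets reach the readout together at time $\tau$. At other times their pulses form a low background, which is cheap when the cost is steeper than quadratic.

## 3 One inhibitory synapse restores the unconstrained dependence on size

We next ask how much inhibition is needed to escape the bound on network size (App. C).

**Proposition 5.** *For $p\ge1$, $\tau\ge1$ and $N\ge5$, there is a solution with at most $N$ neurons and $E_p\le28e^{p-1}\tau/N$ such that:*

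- *$b\ge0$, $c\ge0$, and $x(t)\ge0$ for all $t$;*
- *$W$ has exactly one negative entry, which is the only nonzero entry in its column.*

For $p=2$, this order is optimal among all signed networks, by (1). The network obeys Dale's law, and its response to a positive stimulus is unchanged if rates are rectified. Thus nonnegative rates alone do not force the $N^{-1/2}$ law.

## 4 Discussion

In signed linear networks, chains and oscillators reach the same order of squared activity cost. Our results show that removing inhibition changes this order, and makes the value of feedback depend on how steeply activity is penalized. The usual quadratic penalty lies exactly at the boundary between the two regimes.

For signed systems, (1) is related to pointwise inequalities for exponential sums (Erdélyi, 2016) and to the recall bound of François et al. (2025). The closest work on positive systems concerns absorption times of Markov chains, since a normalized excitatory response is a phase-type density. Aldous and Shepp (1987) and O'Cinneide (1991) showed that the Erlang law is the least variable such distribution. Those results control overall spread, whereas recall constrains the response at a single time. The steepest increase property (O'Cinneide, 1999; Yao, 2002) says that $g(t)/t^{N-1}$ is nonincreasing, which gives a lower bound of order $\tau/N$.

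In discrete time, Norris et al. (2014) bounded the probability of a first visit at time $t$ by $N/t$ in general, and by $\sqrt{2N}/t$ for reversible chains with $t\ge4N+4$. These bounds correspond to $p=1$. The quadratic cost, the transition above it and the size-independent weight bound require the different argument given here.

Several ingredients have precedents. Lemma A.1 localizes the martingale idea of Aldous and Shepp, and Lemma A.2 uses a duality argument familiar from vector-valued maximal inequalities (Fefferman and Stein, 1971). For $p=1$, Proposition 4 is a continuous-time version of a lemma of Nazarov reported by Norris et al., who also give a single-ring example due to Kozma and Zeitouni. Timing by coincident oscillators goes back to Miall (1989), and realizing a filter as a difference of positive filters is standard (Benvenuti et al., 1999).

This study has several limitations. Outside the feedforward class we determine orders of magnitude, and we do not know whether the chain is exactly optimal for $p\le2$. Theorem 2 does not cover weight budgets below $K_p\tau$. Proposition 5 uses large, finely tuned weights and makes no claim about weight or noise costs. Finally, our bounds do not cover firing thresholds or saturation, which may sharpen a pulse without inhibition.

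## A Lower bound for excitatory networks

### A.1 Smoothing and neuronal time scales

In A.1–A.4 we consider any excitatory network with $g\not\equiv0$, without normalizing $b$ or $c$. The letter $C$ denotes an absolute constant. We use the standard facts that $e^{At}\ge0$ entrywise, and that deleting neurons can only decrease the remaining entries of $e^{At}$. In particular, every subnetwork is stable, and $[e^{At}]_{ii}\ge e^{-a_it}$.

Let $\varphi_r$ be the density of $r\sum_{k\ge0}2^{-k}L_k$, where the $L_k$ are independent with density $e^{-|u|}/2$. Its Fourier transform is $\prod_{k\ge0}(1+4^{-k}r^2\omega^2)^{-1}$. Hence it is smooth, and
$$0<\varphi_r\le\frac1{2r},\qquad \varphi_{r/2}=\varphi_r-r^2\varphi_r''. \tag{4}$$
Placing successive derivatives on the first three convolution factors gives
$$r|\varphi_r'|\le\varphi_r,\qquad r^2|\varphi_r''|\le2\varphi_r,\qquad r^3|\varphi_r'''|\le8\varphi_r. \tag{5}$$
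The bounds (5) persist after convolution with a nonnegative integrable function.

Define the smoothed contribution of neuron $i$ to the response at time 1 by
$$I_i(r)=\int_0^1x_i(t)\,(\varphi_r*q_i)(1-t)\,dt,$$
and let $I_i(0)=\int_0^1x_i(t)q_i(1-t)\,dt$ be its limit as $r\to0$. Since $\sum_ix_i(t)q_i(t')=g(t+t')$ for $t,t'\ge0$,
$$\sum_iI_i(0)=g(1),\qquad \sum_iI_i(r)\le(\varphi_r*g)(1). \tag{6}$$

Fix $0<\eta\le1/2$. The function
$$\rho_i(s)=[(I-sA)^{-1}]_{ii}=\frac1s\int_0^\infty e^{-t/s}[e^{At}]_{ii}\,dt$$
is continuous, tends to 1 as $s\to0$, and tends to 0 as $s\to\infty$. Let $s_i>0$ be the smallest $s$ with $\rho_i(s)=\eta$. Then $\rho_i\ge\eta$ on $(0,s_i]$. Since $\rho_i(s)\ge(1+a_is)^{-1}$, we also have
$$a_is_i\ge\frac1{2\eta}. \tag{7}$$

### A.2 Little sharpening occurs below a neuron's time scale

**Lemma A.1.** *For $0<r\le\eta$,*
$$\sum_{i:\,s_i\ge r}\big(I_i(r/2)-I_i(r)\big)\le C\,(r/\eta)^{1/4}\|g\|_\infty .$$

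*Proof.* **A Markov chain.** Put $h_i=\int q_i$, so that $A^\top h=-c$. A neuron with $h_i=0$ has no path to the readout and has $I_i\equiv0$. Deleting all such neurons changes neither $g$ nor the functions $x_i,q_i,\rho_i$ of the others. We may therefore assume $h>0$.

Let $X_t$ jump from $i$ to $j\neq i$ at rate $A_{ji}h_j/h_i$, and be killed at rate $c_i/h_i$. Write $P_i$ for its law started at $i$, $\mathcal F_t$ for its filtration, and $T$ for its lifetime. The total rate of leaving $i$ is $a_i$, so
$$P_i(X_t=j)=[e^{At}]_{ji}\,h_j/h_i,$$
and $T$ has density $q_i/h_i$ under $P_i$.

Weight the finite measure $\sum_ib_ih_iP_i$ by $\varphi_r(1-T)$, and call the result $\mu$. Its total mass is $Z=(\varphi_r*g)(1)\le\|g\|_\infty$. With $f_i=\varphi_r*q_i$, the Markov property gives
$$\mu(X_t=i)=x_i(t)f_i(1-t).$$
Under $\mu/Z$, consider the right-continuous martingale
$$Y_t=\mathbb E\Big[\frac{r\varphi_r'(1-T)}{\varphi_r(1-T)}\,\Big|\,\mathcal F_t\Big].$$
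It satisfies $|Y_t|\le1$ by (5). On $\{X_t=i\}$ it equals $m_i(1-t)$, where $m_i=rf_i'/f_i$. The function $V(t)=\int Y_t^2\,d\mu$ is nondecreasing, with values in $[0,Z]$.

**Sharp pairs.** By (4),
$$I_i(r/2)-I_i(r)=\int_0^1\mu(X_t=i)\,\frac{-r^2f_i''(1-t)}{f_i(1-t)}\,dt .$$
The fraction is at most 2 by (5). Put $\theta=(r/\eta)^{1/4}\le1$, and call $(i,t)$ *sharp* if $s_i\ge r$ and the fraction exceeds $\theta$. The sum in the lemma is then at most
$$\theta Z+2\int_0^1\mu\big((X_t,t)\text{ is sharp}\big)\,dt. \tag{8}$$

At a sharp pair, $rm_i'=r^2f_i''/f_i-m_i^2$ is less than $-\theta$ at the point $1-t$. By (5), $r^2|m_i''|\le8+6+2=16$ everywhere. With $\delta=\theta r/32$, it follows that
$$m_i(1-t-u)-m_i(1-t)\ge\frac{\theta u}{2r}\qquad(0\le u\le\delta). \tag{9}$$
So if the chain is found at $i$ again shortly afterwards, the martingale must have moved.

**Returns are likely.** Fix a sharp pair $(i,t)$ and put $\ell=\eta\delta/2$. Under $P_i$, let $\sigma$ be the first time at which the total time spent at $i$ exceeds $\ell$, with $\sigma=\infty$ if this never happens. Then $\sigma\ge\ell$, and $X_\sigma=i$ when $\sigma$ is finite.

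The time spent at $i$ before an independent exponential time of mean $\delta$ is exponentially distributed. Its mean is $\delta\rho_i(\delta)\ge\eta\delta$, because $\delta\le s_i$. Therefore the $P_i$-expectation of $e^{-\sigma/\delta}$ is at least $e^{-1/2}$, and
$$P_i(\sigma\le\delta)\ge e^{-1/2}-e^{-1}.$$
By the strong Markov property and (5), the corresponding event for the path after time $t$, intersected with $\{X_t=i\}$, has $\mu$-measure
$$x_i(t)\int_{\{\sigma\le\delta\}}f_i(1-t-\sigma)\,dP_i\ \ge\ e^{-1/32}(e^{-1/2}-e^{-1})\,\mu(X_t=i)\ \ge\ \tfrac15\,\mu(X_t=i).$$
On this event, (9) gives $Y_{t+u}-Y_t\ge\theta u/(2r)$ for some $u\ge\ell$.

**The martingale has little variance to spend.** Sum over the neurons that are sharp at time $t$. Split the range of $u$ into the intervals $[2^k\ell,2^{k+1}\ell]$, and apply Doob's inequality to each:
$$\mu\big((X_t,t)\text{ is sharp}\big)\le5\sum_{k\ge0}\frac{4r^2}{\theta^24^k\ell^2}\big(V(t+2^{k+1}\ell)-V(t)\big).$$
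For every $u\ge0$ we have $\int_0^1(V(t+u)-V(t))\,dt\le uZ$. The integral in (8) is thus at most
$$\frac{80r^2}{\theta^2\ell}\,Z=\frac{5120\,r}{\eta\theta^3}\,Z=5120\,\theta Z.\qquad\square$$

### A.3 Each neuron contributes little at its own time scale

**Lemma A.2.** *For any choice of $r_i\in[s_i/2,s_i]$,*
$$\sum_iI_i(r_i)^2\le C\eta\,\|g\|_2^2 .$$

*Proof.* Define the forward average
$$F_if(t)=\frac1{s_i}\int_0^\infty e^{-u/s_i}f(t+u)\,du .$$
We first show that
$$F_ix_i(t)\,F_iq_i(t')\le\eta\,F_ig(t+t')\qquad\text{for all }t,t'\in\mathbb R. \tag{10}$$

Let $G=(I-s_iA)^{-1}$. For $j,k\ne i$, the Schur complement $G_{kj}-G_{ki}G_{ij}/G_{ii}$ is an entry of the same resolvent for the network with neuron $i$ deleted, so it is nonnegative. The expression vanishes if $j=i$ or $k=i$. Since $G_{ii}=\eta$, we get $G_{ki}G_{ij}\le\eta G_{kj}$ for all $j,k$. Multiplying by $q_k(t')x_j(t)$ and summing proves (10) for $t,t'\ge0$.

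For $t<0$ we have $F_ix_i(t)=e^{t/s_i}F_ix_i(0)$, and likewise for $q_i$. Since $g\ge0$, we also have $F_ig(v-u)\ge e^{-u/s_i}F_ig(v)$ for $u\ge0$. These two facts extend (10) to all real arguments.

Now put $\xi_i=x_i\mathbf 1_{[0,1]}$, so that $I_i(r_i)=(\xi_i*q_i*\varphi_{r_i})(1)$. By (5), $F_i\varphi_{r_i}\ge\varphi_{r_i}/(1+s_i/r_i)\ge\varphi_{r_i}/3$. We apply this twice and use that $F_i$ is a convolution operator. Cauchy–Schwarz then gives
$$I_i(r_i)\le9\,(F_i\xi_i*F_iq_i*\varphi_{r_i})(1)\le9\,\|F_i\xi_i\|_2\,\|F_iq_i\|_2 .$$

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. It is bounded on $L^2(\mathbb R)$, and on nonnegative functions it dominates every $F_i$ and every adjoint $F_i^*$. Using (10) and then moving both averages onto $\mathcal Mg$,
$$\begin{aligned}\|F_i\xi_i\|_2^2\,\|F_iq_i\|_2^2&\le\eta\iint\mathcal Mg(t+t')\,F_i\xi_i(t)\,F_iq_i(t')\,dt\,dt'\\&\le\eta\iint\mathcal M^3g(t+t')\,\xi_i(t)\,q_i(t')\,dt\,dt'.\end{aligned}$$
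The sum of the last expression over $i$ is
$$\eta\int_0^1\!\!\int_0^\infty\mathcal M^3g(t+t')\,g(t+t')\,dt'\,dt\le\eta\,\|\mathcal M^3g\|_2\,\|g\|_2\le C\eta\,\|g\|_2^2.\qquad\square$$

### A.4 A pointwise bound on the response

Let $0<w\le\eta\le1/2$, and let $n$ be the number of neurons with $a_i\ge1/(2\eta w)$. We claim that
$$g(1)\le(\varphi_w*g)(1)+C(w/\eta)^{1/4}\|g\|_\infty+C\sqrt{n\eta}\,\|g\|_2. \tag{11}$$

Let $r_i$ be the largest of $w,w/2,w/4,\dots$ that does not exceed $s_i$. Telescoping and summing Lemma A.1 over these scales gives
$$\sum_i\big(I_i(0)-I_i(r_i)\big)\le C(w/\eta)^{1/4}\|g\|_\infty .$$
Neurons with $s_i\ge w$ have $r_i=w$. By (6), they contribute at most $(\varphi_w*g)(1)$ to $\sum_iI_i(r_i)$. The remaining neurons have $r_i\in(s_i/2,s_i]$, and by (7) there are at most $n$ of them. By Lemma A.2 and Cauchy–Schwarz, they contribute at most $C\sqrt{n\eta}\,\|g\|_2$. Since $\sum_iI_i(0)=g(1)$, this proves (11).

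### A.5 Proof of Theorem 1

We first pass to a bounded response. Let $t_*>0$ maximize $\min(t,\tau)\,g(t)^p$, and put $T_0=\min(t_*,\tau)/2$. Then $2T_0\,g(t_*)^p\ge\tau$. Since $t_*-T_0\ge T_0$, we also have $g(t)^p\le2g(t_*)^p$ for all $t\ge t_*-T_0$. Define
$$\tilde g(t)=e^{1-t}\,\frac{g(t_*+T_0(t-1))}{g(t_*)}\qquad(t\ge0).$$
This is the response of an excitatory network with dynamics matrix $T_0A-I$ and input proportional to $x(t_*-T_0)$. It satisfies
$$\tilde g(1)=1,\qquad\|\tilde g\|_\infty\le2e,\qquad\int_0^\infty(e^{t-1}\tilde g)^p\,dt\le\frac2M .$$
Consequently $\|\tilde g\|_2^2\lesssim M^{1-d_p}$. For $p\le2$ this follows from the uniform bound. For $p>2$ it follows from Hölder's inequality with the weight $e^{2(1-t)}$.

Apply (11) to $\tilde g$ with $w=(3e)^p/M$ and $\eta=Kw$. By Jensen's inequality and (4), the first term is at most
$$(2w)^{-1/p}\|\tilde g\|_p\le e\,(wM)^{-1/p}=\tfrac13 .$$
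A large absolute constant $K\ge1$ makes the second term at most $1/3$, and a large $M_p$ ensures $\eta\le1/2$. The third term is then at least $1/3$, so
$$n\gtrsim\frac1{\eta\,\|\tilde g\|_2^2}\gtrsim M^{d_p}.$$
Each of these $n$ neurons satisfies $T_0a_i+1\ge1/(2Kw^2)\asymp M^2$. Since $T_0\le\tau/2$, increasing $M_p$ if necessary gives $a_i\gtrsim M^2/\tau$. $\square$

## B Efficient excitatory solutions

For each integer $D\ge20$, we construct an excitatory solution at delay 1 with $\lesssim D^{d_p}$ neurons and
$$E_p\lesssim1/D,\qquad\|A\|_F^2\lesssim D^{d_p+4},\qquad\|b\|_2^2\lesssim D^{d_p}. \tag{12}$$
The readout is always a single neuron, so $\|c\|_{p'}=1$.

### B.1 A chain for $1\le p\le2$

Let $n=D^2$ and $\psi_i(u)=e^{-u}u^i/i!$. Stirling's bounds give $\max_{u\ge0}\psi_i\le(i+1)^{-1/2}$ and $1/\psi_n(n)\le eD$. Since $\int_0^\infty\psi_i=1$, we have $\int_0^\infty\psi_i^p\le(i+1)^{-(p-1)/2}$.

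For $0\le\varepsilon\le1$, set $\Lambda_i=\max(2^{i-n},\varepsilon)/\psi_n(n)$. Take neurons $0,\dots,n$, each with leak rate $n$. Connect $i-1$ to $i$ with weight $n\Lambda_i/\Lambda_{i-1}\le2n$. Give neuron 0 the input weight $\Lambda_0$, and read out neuron $n$. Then
$$x_i(t)=\Lambda_i\psi_i(nt),\qquad q_i(t)=\frac{\Lambda_n}{\Lambda_i}\,\psi_{n-i}(nt).$$
Thus $g(1)=1$, $\|A\|_F^2\le6D^6$ and $\|b\|_2^2\le e^2D^2$. Moreover,
$$E_p\le\frac{(eD)^p}{D^2}\sum_{i=0}^n\big(2^{p(i-n)}+\varepsilon^p\big)(i+1)^{-(p-1)/2}.$$
Because $n+1\le(i+1)(n-i+1)$, the terms containing $2^{p(i-n)}$ sum to $\lesssim D^{1-p}$. Taking $\varepsilon=0$ proves (12). For $p=2$ and $\varepsilon>0$, the same estimates give
$$E_2\lesssim\frac1D+\varepsilon^2D,\qquad E_q\le\frac1{\varepsilon^2n}\sum_{i=0}^n(i+1)^{-1/2}\le\frac3{\varepsilon^2D}. \tag{13}$$

### B.2 A bank of rings for $p>2$

Let $R=\lceil D^{1/p}\rceil$ and $L=RD$. Write $|u|_L$ for the distance from $u$ to $L\mathbb Z$.

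**One ring.** For a real speed $\nu\in[D^2,2D^2]$, take neurons $m\in\mathbb Z/L\mathbb Z$ with
$$\dot v_m=-(\nu+1)v_m+\nu v_{m-1},\qquad v_m(0)=\mathbf 1\{|m+\nu|_L\le4D\}.$$
This ring is stable, and $0\le v_m(t)\le e^{-t}$. If $\Pi$ is Poisson with mean $\nu t$, then
$$v_0(t)=e^{-t}f_\nu(t),\qquad f_\nu(t)=\Pr\big(|\Pi-\nu|_L\le4D\big).$$
For $t\in[1-1/D,1]$ we have $|\nu t-\nu|\le2D$, so Chebyshev's inequality gives $f_\nu(t)\ge1/2$.

For an upper bound, put $\Delta=|\nu(t-1)|_L$. If $\Delta\ge8D$, the event defining $f_\nu$ forces $|\Pi-\nu t|\ge\Delta/2$, which has probability at most $8D^2t/\Delta^2$. Hence, for every $t\ge0$,
$$f_\nu(t)\le64(1+t)\min(1,D^2/\Delta^2).$$

Choose $\nu$ uniformly in $[D^2,2D^2]$, and put $\chi(t)=\min\big(1,(D|t-1|)^{-2}\big)$. There are two cases.

- If $D^2|t-1|\le L/4$, then $\Delta\ge D^2|t-1|$, so the minimum above is at most $\chi(t)$.
- Otherwise, $\nu(t-1)$ modulo $L$ has density at most $5/L$, so the minimum has mean at most $20D/L=20/R$.

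It follows that $\mathbb Ef_\nu(t)\lesssim(1+t)(\chi(t)+1/R)$.

**Many rings.** Take $R$ rings with independent speeds, and let $S(t)=\sum_jf_{\nu_j}(t)$. Any sum $S$ of independent $[0,1]$-valued variables satisfies
$$\mathbb ES^k\le(\mathbb ES+k-1)\,\mathbb ES^{k-1}$$
for integers $k\ge1$. Indeed, each monomial of $S^{k-1}$ involves at most $k-1$ of the variables and is independent of the rest. Thus $(\mathbb ES^p)^{1/p}\le\mathbb ES+\lceil p\rceil$.

The average ring output $g_0=e^{-t}S/R$ therefore satisfies
$$\mathbb E\int_0^\infty g_0^p\,dt\lesssim\int_0^\infty e^{-pt}(1+t)^p\big(\chi(t)+R^{-p}\big)\,dt\lesssim\frac1D .$$
Fix speeds for which $\int g_0^p$ is at most its mean. We also have $g_0\ge1/(2e)$ on $[1-1/D,1]$.

**Amplification.** Let $J=\lceil2\log_2D\rceil\le D/2$. Multiply the initial state of every ring by $2^{-J}$. Append $J$ neurons, initially at zero, obeying
$$\dot y_k=D^2(-y_k+2y_{k-1})\qquad(1\le k\le J),$$
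where $y_0=2^{-J}g_0$ is the average ring output. Then $y_k$ is $2^{k-J}g_0$ convolved with a probability density on $[0,\infty)$ of mean $k/D^2$.

By Young's inequality, these neurons have total cost $\lesssim1/D$. The $RL\le4D^{1+2/p}$ ring neurons cost at most $RL\,2^{-Jp}\lesssim1/D$. By Markov's inequality, the last density has mass at least $1/2$ on $[0,1/D]$, so $y_J(1)\ge1/(4e)$.

Read out $y_J$ and divide $b$ by $y_J(1)$. This gives a solution with $\|A\|_F^2\lesssim(RL+J)D^4$ and $\|b\|_2^2\lesssim RL$, proving (12).

### B.3 Proofs of Theorem 2 and Corollary 3

Write $d=d_p$.

**Lower bounds.** Put $M=\tau/E_p$. If $M<M_p$, the lower bound in (2) is immediate. Otherwise, Theorem 1 gives $M^d\lesssim N$. It also gives $M^{d+4}\lesssim\tau^2B$, as follows.

- If $\kappa_pM^2/\tau\ge2$, each neuron counted by Theorem 1 has $|W_{ii}|=a_i-1\gtrsim M^2/\tau$. Hence $B\gtrsim M^{d+4}/\tau^2$.
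- If $\kappa_pM^2/\tau<2$, then $M^{d+4}\lesssim\tau^{(d+4)/2}\le\tau^3\le\tau^2B$.

This proves the lower bound in (2). The additional term in (3) follows from (1).

**Upper bounds.** In the constructions above, replace $A$ by $A/\tau$. This moves the readout time to $\tau$, multiplies $E_p$ and $E_q$ by $\tau$, and gives
$$E_W\lesssim D^d+D^{d+4}/\tau^2 .$$
Choose
$$D=\Big\lfloor\kappa\min\big(N^{1/d},(\tau^2B)^{1/(d+4)}\big)\Big\rfloor$$
with $\kappa>0$ small, depending only on $p$. If both budgets are infinite, let $D\to\infty$ instead. A large $K_p$ ensures $D\ge20$. Since $(\tau^2B)^{d/(d+4)}\le(\tau^2B)^{1/3}\le B$, both budgets are met, and $E_p\lesssim\tau/D$ proves (2). For (3), use (13) with $\varepsilon^2=3\tau/(QD)\le1$.

**The corollary.** Put $M_*=(\tau^3/\lambda)^{1/7}$ and $B_*=M_*^6/\tau^2$. Then $\lambda B_*=\tau/M_*=\tau^{4/7}\lambda^{1/7}$. Also $M_*\ge\lambda_0^{-1/7}\sqrt\tau$, so $B_*\ge K_2\tau$ for small $\lambda_0$.

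The upper bound follows from (3) with $B=B_*$ and $Q=\tau/\sqrt\gamma$. For the lower bound, either $E_W>B_*$, or (2) gives $E_2\gtrsim\tau/M_*$. In addition, $E_2+\gamma E_q\ge2\tau\sqrt\gamma$ by (1).

When $\gamma=0$, a solution within a factor of two of the infimum has $E_2\lesssim\tau/M_*$ and $\|W\|_F\lesssim M_*^3/\tau$. For small $\lambda_0$, Theorem 1 gives $\sum_i|W_{ii}|\gtrsim M_*^4/\tau$. This sum is at most the nuclear norm of $W$, which is at most $\sqrt{\operatorname{rank}W}\,\|W\|_F$. Hence $\operatorname{rank}W\gtrsim M_*^2$. $\square$

### B.4 Proof of Proposition 4

By rescaling time, take $\tau=1$. The response of an excitatory feedforward network is a nonnegative combination of the responses of its directed paths. A path through $m\le N$ neurons, with leak rates $a_1,\dots,a_m>0$, contributes a multiple of
$$e^{-a_1t}*\dots*e^{-a_mt}=t^{m-1}\int_{u\ge0,\ \sum u_j=1}e^{-t\sum_ju_ja_j}\,du .$$
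For $m<N$, we have $t^{m-N}=\Gamma(N-m)^{-1}\int_0^\infty e^{-at}a^{N-m-1}\,da$. Therefore $g$ is a mixture of the functions
$$g_a(t)=t^{N-1}e^{-a(t-1)},\qquad a>0.$$
The mixing measure has mass $g(1)=1$.

Put $a_*=k/p$ and $v=(p-1)a_*+a$. Since $e^v/v^k$ is minimized at $v=k$,
$$\int_0^\infty g_{a_*}^{p-1}g_a\,dt=\frac{e^v\Gamma(k)}{v^k}\ge\frac{e^k\Gamma(k)}{k^k}=\int_0^\infty g_{a_*}^p\,dt .$$
Averaging over $a$ and applying Hölder's inequality gives $\|g\|_p\ge\|g_{a_*}\|_p$, which is the lower bound.

Conversely, a chain with common leak rate $a_*$, driven at its first neuron and read out at its last, produces $g_{a_*}$. Let its link weights tend to infinity while rescaling $b$ to keep $g(1)=1$. The cost of all neurons other than the readout then tends to zero. $\square$

## C A single inhibitory synapse

We prove Proposition 5. Let $m=\lfloor(N+3)/4\rfloor$, so that $m\ge\max(2,N/4)$, and let $n=2m-1$. The normalized Fejér kernel
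$$\Phi(\vartheta)=\Big(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Big)^2$$
is a trigonometric polynomial of degree $m-1$. It has mean $1/m$ and satisfies $0\le\Phi\le\Phi(0)=1$. Our target response is
$$g(t)=e^{1-t/\tau}\,\Phi\big(\pi(t/\tau-1)\big).$$
It satisfies $g(\tau)=1$ and $0\le g\le e$. Summing over periods gives
$$\int_0^\infty g^p\,dt\le e^{p-1}\,\frac{2\tau}m\sum_{j\ge0}e^{1-2j}<\frac{7e^{p-1}\tau}m\le\frac{28e^{p-1}\tau}N .$$

The Laplace transform $\hat g(s)$ has simple poles at $-1/\tau+\mathrm i\pi j/\tau$ for $|j|<m$. In the variable $\zeta=s+1$, write it with real coefficients as
$$\hat g=\frac{\sum_{k=0}^{n-1}\beta_k\zeta^{n-1-k}}{H(\zeta)},\qquad H(\zeta)=\zeta^n-\sum_{k=0}^{n-1}\alpha_k\zeta^{n-1-k}.$$
Here $\beta_0=g(0)\ge0$. The sum of the roots of $H$ is $\alpha_0=n(1-1/\tau)\ge0$.

Let $\alpha_k^\pm$ and $\beta_k^\pm$ denote positive and negative parts. For $\varepsilon>0$, take a readout neuron $y$ and two chains $v_k^\pm$, $1\le k<n$, with the convention $v_n^\pm=0$:
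$$\begin{aligned}\dot y&=-y+\alpha_0y+\varepsilon^{-1}(v_1^+-v_1^-),&y(0)&=\beta_0,\\ \dot v_k^\pm&=-v_k^\pm+v_{k+1}^\pm+\varepsilon\alpha_k^\pm y,&v_k^\pm(0)&=\varepsilon\beta_k^\pm .\end{aligned}$$
There are $4m-3\le N$ neurons. The only negative weight connects $v_1^-$ to $y$, and $v_1^-$ has no other outgoing connection.

Eliminating the chains in the Laplace domain gives
$$\zeta\hat y=\sum_{k=0}^{n-1}\zeta^{-k}(\alpha_k\hat y+\beta_k),$$
so $y=g$. The same elimination gives $\det(\zeta I-W)=\zeta^{n-1}H(\zeta)$, so the network is stable.

Because $y\ge0$, both chains receive nonnegative input and remain nonnegative. Their activities are proportional to $\varepsilon$, so $E_p\to\int g^p$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$ gives the stated bound. $\square$
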